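# The exact Mallows error of the bootstrap, with an application to efficient estimation of a sampling distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the Mallows distance between the bootstrap distribution of a sample mean and the distribution it estimates, up to $o_p(n^{-1/2})$, in any dimension. We assume only a finite fourth moment, which is necessary for the error to be of order $n^{-1/2}$. For non-lattice populations, discrete or not, the error in the sample covariance accounts for the whole distance. For lattice populations there is a further term, which oscillates with $n$ unless the mean lies on the lattice. As an application, we find the local asymptotic minimax risk for estimating the sampling distribution. The bootstrap attains it if and only if the population is non-lattice, while a randomly perturbed bootstrap always attains it.

## 1 Introduction and main results

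Since the work of Bickel and Freedman (1981), the Mallows distance has been a standard tool for proving that the bootstrap is consistent. Here we use it as a loss function.

**Definition 1.1.** For distributions $P,Q$ on $\mathbb R^k$ with finite $r$th moments, $d_r(P,Q)$ is the least value of $(\mathbb E|X-X'|^r)^{1/r}$ over all couplings of $X\sim P$ and $X'\sim Q$. Random vectors and densities may stand for their distributions in this notation.

Let $X_1,\dots,X_n$ be a sample from a distribution $F$ on $\mathbb R^k$ with mean $\mu$ and positive definite covariance $\Sigma$. Let $\hat F_n$ be the empirical distribution, with mean $\bar X_n$ and covariance $\hat\Sigma_n$. Write $H_n(F)$ for the law of $n^{1/2}(\bar X_n-\mu)$, so that its bootstrap estimate is $H_n(\hat F_n)$. When $k=1$, with $\Sigma=\sigma^2$ and $\hat\Sigma_n=s^2$, Samworth and Johnson (2004) study the bounds
$$
|s-\sigma|\le d_2\bigl(H_n(\hat F_n),H_n(F)\bigr)\le d_2(\hat F_n,F). \tag{1.1}
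$$
For finitely supported $F$ they show that the right side has order $n^{-1/4}$, although the left side is $O_p(n^{-1/2})$. We ask how much discreteness really costs the bootstrap, and how much of that cost another estimator could avoid. The answer depends on the following objects.

**Definition 1.2.** Fix $x_0$ in the support of $F$, and let $G$ be the smallest closed subgroup of $\mathbb R^k$ with $F(x_0+G)=1$. We call $F$ *non-lattice* if $G=\mathbb R^k$, and *lattice* otherwise. Put $\rho(x)=\operatorname{dist}(x,G)$, and let $U$ be uniform on the Voronoi cell $\mathcal C=\{x:|x|=\rho(x)\}$.

Since $G$ spans $\mathbb R^k$, it is the sum of a subspace $V$ and a lattice $\Lambda$ of full rank in $V^\perp$. Thus $\mathcal C$ is a symmetric compact polytope in $V^\perp$, and $U$ modulo $G$ is uniform on the torus $\mathbb R^k/G$. In the non-lattice case $U=0$. If $G=h\mathbb Z^k$, then $\mathbb E|U|^2=kh^2/12$.

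Our results are as follows.

1. Theorem 2.4 gives an asymptotic formula for $n\,d_2^2(H_n(\hat F_n),H_n(F))$. It shows that this quantity has a limiting distribution if and only if $\mathbb E|X_1|^4<\infty$ and $\mu\in x_0+G$. No smoothness or Cramér condition is imposed.
2. The formula comes from Theorem 3.2, which identifies the distance between the sampling distributions of two nearby populations. It is the value of a transport problem whose displacements are confined to a coset of $G$.
3. Theorem 4.1 shows that the local minimax risk is the cost of estimating $\Sigma$ plus $\mathbb E|U|^2$. For lattice populations the bootstrap pays strictly more. Adding one Voronoi-uniform vector to the resampled sum removes the excess, and requires no knowledge of $G$.

## 2 Limiting distributions for the bootstrap error

We use three known inequalities. The first two are Theorem 6.15 of Villani (2009) and Theorem 1 of Peyre (2018). The third follows from Theorem 1 of Bonis (2020).

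**Lemma 2.1.** *For probability densities $f,g$ with finite second moments,*
$$
d_2^2(f,g)\le2\int|x|^2|f-g|,\qquad
d_2(f,g)\le2\sup\Bigl\{\int u\,(f-g):u\in C^1,\ \int|\nabla u|^2f\le1\Bigr\}.
$$

**Lemma 2.2.** *If $P$ has mean zero and identity covariance, then $n\,d_2^2(H_n(P),N(0,I))\le C_k\int|x|^4\,dP$, where $C_k$ depends only on $k$.*

Throughout, $Z\sim N(0,\Sigma)$ has density $\varphi$, and constants $C$ may depend on $F$. For every distribution $F'$ with covariance $\Sigma'$,
$$
n\,d_2^2\bigl(H_n(F'),Z\bigr)\le C\Bigl(\int|x|^4\,dF'+n|\Sigma'-\Sigma|^2\Bigr). \tag{2.1}
$$
For $\Sigma'$ in a small fixed neighbourhood of $\Sigma$, this follows from Lemma 2.2 by a linear change of variables. For other $\Sigma'$, use the independent coupling.

Let $\mathcal A(M)$ be the symmetric solution $A$ of $A\Sigma+\Sigma A=M$, where $M$ is symmetric, and put $\|A\|_\Sigma^2=\operatorname{tr}(A\Sigma A)=\mathbb E|AZ|^2$. Write $Y=X_1-\mu$. If $\mathbb E|Y|^4<\infty$, then
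$$
A_n=n^{1/2}\mathcal A(\hat\Sigma_n-\Sigma)
$$
converges in distribution to a centred Gaussian matrix $A_\infty$, and
$$
v(F):=\mathbb E\|A_\infty\|_\Sigma^2=\mathbb E\|\mathcal A(YY^T-\Sigma)\|_\Sigma^2=\frac12\sum_{i,j}\frac{\operatorname{Var}(Y^{(i)}Y^{(j)})}{\lambda_i+\lambda_j}.
$$
Here $Y^{(i)}$ are the coordinates of $Y$ in an orthonormal eigenbasis of $\Sigma$, and $\lambda_i$ are the eigenvalues. On the line, $v(F)=(\mathbb EY^4-\sigma^4)/(4\sigma^2)$.

**Definition 2.3.** For square-integrable random vectors $D,D'$ defined jointly with $Z$, write $D\simeq D'$ if
$$
\mathbb E\{(D-D')\cdot\nabla u(Z)\}=0\quad\text{for all }u\in C_c^\infty(\mathbb R^k).
$$
For symmetric $A$ and $\theta\in\mathbb R^k$, define
$$
\Psi(A,\theta)=\inf\bigl\{\mathbb E|D|^2:\ D\simeq AZ,\ \ D\in\theta+G\text{ a.s.}\bigr\},
$$
where the infimum is over joint distributions of $(Z,D)$.

**Theorem 2.4.**

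*(a) If $\mathbb E|X_1|^4<\infty$, then*
$$
n\,d_2^2\bigl(H_n(\hat F_n),H_n(F)\bigr)-\Psi\bigl(A_n,n(\mu-x_0)\bigr)\to0\quad\text{in }L^1.
$$

*(b) If $\mathbb E|X_1|^4=\infty$, then $n^{1/2}d_2(H_n(\hat F_n),H_n(F))\to\infty$ in probability.*

*(c) The sequence $n^{1/2}d_2(H_n(\hat F_n),H_n(F))$ converges in distribution if and only if $\mathbb E|X_1|^4<\infty$ and $\mu\in x_0+G$.*

The proof is completed at the end of Section 3. The order $O_p(n^{-1/2})$ already follows from (2.1), or from Rio (2009) when $k=1$, so the content of (a) is the exact error.

For the supremum distance on the line, Singh (1981) found the contrast between lattice and non-lattice populations. For the distance from $H_n(F)$ to the normal law, Rio (2011) obtained exact constants on the line, Bobkov (2018) developed Edgeworth expansions, and Bonis (2024) gave asymptotic upper bounds in $\mathbb R^k$. Limit laws for the distance between a fitted and a true Gaussian are due to Rippl et al. (2016). These results do not determine the Mallows distance between two sampling distributions, which depends on the relative position of their lattices.

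On the line, our formula is explicit.

**Corollary 2.5.** *Let $k=1$ and $\mathbb EX_1^4<\infty$, and put $w_n=n^{1/2}(s-\sigma)$. If $F$ is non-lattice, then*
$$
n\,d_2^2\bigl(H_n(\hat F_n),H_n(F)\bigr)=w_n^2+o_p(1),
$$
*so the lower bound in (1.1) is asymptotically exact. If $G=h\mathbb Z$ and $\theta_n=n(\mu-x_0)$, then*
$$
n\,d_2^2\bigl(H_n(\hat F_n),H_n(F)\bigr)=w_n^2+\frac{h^2}6-\frac{h^2}{\pi^2}\sum_{j=1}^\infty\frac{\cos(2\pi j\theta_n/h)}{j^2}\,e^{-2\pi^2j^2w_n^2/h^2}+o_p(1).
$$

For example, a population with support $\{0,1,\sqrt2\}$ pays nothing for being discrete. For a fair coin, the right side tends to $0$ along even $n$ and to $1/4$ along odd $n$. Before proving the corollary, we collect some properties of $\Psi$.

**Lemma 2.6.**

*(a) The function $\Psi$ is continuous and $G$-periodic in $\theta$, and $0\le\Psi(A,\theta)-\|A\|_\Sigma^2\le C$. If $F$ is non-lattice, then $\Psi(A,\theta)=\|A\|_\Sigma^2$.*

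*(b) If $F$ is lattice, then $\mathbb E\Psi(A,U)>\|A\|_\Sigma^2+\mathbb E|U|^2$ for every $A$.*

**Proof.** By truncation, the identity defining $D\simeq AZ$ extends to polynomials $u$. Taking $u(z)=z^TAz$ and $u(z)=b\cdot z$ gives
$$
\mathbb E|D|^2=\|A\|_\Sigma^2+\mathbb E|D-AZ-b|^2-|b|^2\qquad(b\in\mathbb R^k). \tag{2.2}
$$

(a) Fix a basis $e_1,\dots,e_m$ of $\Lambda$. Given $y$, write $y-\theta$ as $\sum y_ie_i$ plus an element of $V$. Round each $y_i$ independently and without bias to a neighbouring integer. This produces a random point $R_\theta(y)\in\theta+G$ with mean $y$ and
$$
\mathbb E|R_\theta(y)-y|^2=\sum_i|e_i|^2\{y_i\}(1-\{y_i\})\le C\rho(y-\theta),
$$
where $\{\cdot\}$ denotes the fractional part. The bounds and the non-lattice formula follow from (2.2) with $b=0$, using $D=R_\theta(AZ)$ for the upper bound. Periodicity is immediate.

If $D$ is feasible for $(A,\theta)$, then $R_{\theta'}(D+(A'-A)Z)$ is feasible for $(A',\theta')$. Its $L^2$ distance from $D$ is at most $\delta+(C\delta)^{1/2}$, where $\delta=\|A-A'\|_\Sigma+|\theta-\theta'|$. Hence $\Psi^{1/2}$ is uniformly continuous.

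(b) The function $f(\theta)=\mathbb E\rho(AZ-\theta)^2$ is Lipschitz on $\mathbb R^k/G$, with average $\mathbb E|U|^2$. It is not constant, because its Fourier coefficients are those of $\rho^2$ multiplied by nonzero Gaussian factors. By (2.2),
$$
\Psi(A,\theta)-\|A\|_\Sigma^2\ge\sup_b\{f(\theta-b)-|b|^2\}\ge f(\theta).
$$
The last inequality is strict wherever $f$ has a nonzero gradient, and this happens on a set of positive measure. ∎

**Proof of Corollary 2.5.** When $k=1$, the relation $D\simeq AZ$ says that $\mathbb E(D-AZ\mid Z=z)\varphi(z)$ is constant almost everywhere. Being integrable, it is zero. Among distributions on $\theta+h\mathbb Z$ with a given mean, unbiased rounding has the least variance. Hence
$$
\Psi(A,\theta)=A^2\sigma^2+h^2\,\mathbb E\bigl[\{T\}(1-\{T\})\bigr],\qquad T=(AZ-\theta)/h.
$$
Now use $\{y\}(1-\{y\})=\frac16-\sum_{j\ge1}\cos(2\pi jy)/(\pi j)^2$ and $\sigma A_n=w_n+o_p(1)$. The non-lattice case follows from Lemma 2.6(a). ∎

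## 3 Smoothing and rounding of sums

Until the proof of Theorem 2.4, assume that $\mathbb E|X_1|^4<\infty$. We first treat deterministic sequences of populations. The index $n$ may run through any infinite set of positive integers.

**Definition 3.1.** A sequence $(F_n)$, with means $\mu_n$ and covariances $\Sigma_n$, is *local with parameter $A$* if
$$
F_n(x_0+G)=1,\qquad d_4(F_n,F)\to0,\qquad n^{1/2}\mathcal A(\Sigma_n-\Sigma)\to A.
$$
We write $S_{m,n}$ for the centred sum of $m$ independent observations from $F_n$, and put $S_n=S_{n,n}$.

Any smoothing variable added to a sum, such as $U$, is taken to be independent of that sum.

**Theorem 3.2.** *Let $(F_n)$ and $(F_n')$ be local with parameters $A$ and $A'$, and put $B=A'-A$. Then*

*(a)* $d_2^2(S_n',S_n)-\Psi\bigl(B,n(\mu_n-\mu_n')\bigr)\to0$;

*(b)* $d_2^2(S_n'+U,S_n)\to\|B\|_\Sigma^2+\mathbb E|U|^2$.

The proof rests on a coupling of Cornish–Fisher type, in the spirit of Rio (2011). Define the quadratic vector field
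$$
q(z)=\frac{\mathbb E\{Y(Y\cdot\nabla)^2\varphi(z)\}}{6\varphi(z)}.
$$

**Proposition 3.3.** *If $(F_n)$ is local with parameter $A$, then for every $D\simeq AZ+q(Z)$,*
$$
d_2(S_n+U,\ n^{1/2}Z+D)\to0.
$$

The freedom in the choice of $D$ will let us respect two lattices at once. We prove the proposition after four lemmas. The first reflects the known fact that, to first order, a displacement acts on a distribution only through its gradient part (Ambrosio et al., 2008, Chapter 8). We use the norms
$$
\|f\|_r=\sum_{|\alpha|\le r}\int(1+|x|^2)\,|\partial^\alpha f(x)|\,dx,
$$
which satisfy, for signed measures $\nu$,
$$
\|\nu*f\|_r\le2\|f\|_r\int(1+|y|^2)\,d|\nu|(y). \tag{3.1}
$$

**Lemma 3.4.** *Let $p_n$ be probability densities such that*
$$
\|p_n-(1+n^{-1/2}a_n)\varphi\|_0=o(1/n),\qquad a_n\to a\text{ in }L^2(\varphi). \tag{3.2}
$$
*If $D$ is square-integrable and $\mathbb E\{D\cdot\nabla u(Z)\}=\mathbb E\{a(Z)u(Z)\}$ for all $u\in C_c^\infty$, then $d_2(p_n,Z+n^{-1/2}D)=o(n^{-1/2})$.*

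**Proof.** Since $p_n\ge0$, replacing $(1+n^{-1/2}a_n)\varphi$ by its positive part does not increase the error in (3.2). The positive part has mass $1+o(1/n)$ and bounded $\|\cdot\|_0$ norm. After normalisation it has the form $(1+n^{-1/2}\tilde a_n)\varphi$ with $\tilde a_n\to a$ in $L^2(\varphi)$, and the error is still $o(1/n)$. By the first inequality of Lemma 2.1, we may therefore assume that $p_n=(1+n^{-1/2}a_n)\varphi$.

Realise $D$ as a function of $Z$ and an independent uniform variable. Given $\epsilon>0$, we can then find $D'=w_J(Z)$ with $\mathbb E|D-D'|^2\le\epsilon^2$, where $J$ is finitely valued and independent of $Z$, and each $w_j$ is a $C_c^\infty$ vector field. By a change of variables, for large $n$ the vector $Z+n^{-1/2}D'$ has density $f_n=(1+n^{-1/2}b_n)\varphi$, where
$$
b_n\to b=-\operatorname{div}(\varphi\,\mathbb Ew_J)/\varphi\quad\text{uniformly}.
$$
In particular, $f_n\ge\varphi/2$ eventually.

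The function $a_n-a-b_n+b$ has mean zero and tends to zero in $L^2(\varphi)$. The Gaussian Poincaré inequality thus gives, uniformly in $u\in C_c^\infty$,
$$
\begin{aligned}
n^{1/2}\int u\,(p_n-f_n)&=\mathbb E\{(D-D')\cdot\nabla u(Z)\}+\int(a_n-a-b_n+b)u\varphi\\
&\le(\epsilon+o(1))\Bigl(\int|\nabla u|^2\varphi\Bigr)^{1/2}.
\end{aligned}
$$
By density, this extends to all $u\in C^1$ with $\nabla u\in L^2(\varphi)$. The second inequality of Lemma 2.1 now yields
$$
\limsup_n n^{1/2}d_2(p_n,Z+n^{-1/2}D)\le(2^{3/2}+1)\epsilon. \qquad ∎
$$

Let $G^*=\{\tau:\tau\cdot x\in2\pi\mathbb Z\text{ for all }x\in G\}$. This group is discrete, and it is the set on which the characteristic function of $F$ has modulus one.

**Lemma 3.5.** *Let $(F_n)$ be local, let $g$ have Fourier transform $\hat g\in C_c^\infty$, and put $g_{m,n}(x)=n^{k/2}\mathbb Eg(n^{1/2}x-S_{m,n})$.*

*(a) If $G^*\cap\operatorname{supp}\hat g\subseteq\{0\}$, then $\|g_{m,n}\|_r=O(1)$ for each $r$, uniformly in $n/3\le m\le n$.*

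*(b) If $\hat g$ vanishes on $G^*$, then $\|g_{n,n}\|_0\to0$.*

**Proof.** Let $P_n$ be $F_n$ conditioned on a ball of radius $R$ about the origin, and let $\chi_n$ be the characteristic function of $P_n$ after centring. We use only balls with $F$-null boundary and $F$-measure greater than $1/2$. We claim that $R$ can be chosen so that, for some $c>0$ and all large $n$,
$$
|\chi_n(t)|\le\exp\{-c\operatorname{dist}(t,G^*)^2\},\qquad t\in\operatorname{supp}\hat g. \tag{3.3}
$$
First choose $R_0$ so that $F$ conditioned on the ball of radius $R_0$ has nonsingular covariance. For $R\ge R_0$ and $|t|\le1/R_0$,
$$
1-|\chi_n(t)|^2\ge\iint_{|x|,|y|\le R_0}\{1-\cos t\cdot(x-y)\}\,dF_n(x)\,dF_n(y)\ge c'|t|^2.
$$
Since $|\chi_n|$ is $G^*$-periodic, this proves (3.3) within distance $1/R_0$ of $G^*$. On the rest of $\operatorname{supp}\hat g$, the modulus of the characteristic function of $F$ is bounded away from one. The same holds for $|\chi_n|$ when first $R$ and then $n$ is large. This proves the claim.

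Outside an event of exponentially small probability $\epsilon_{m,n}$, at least $l=\lfloor n/6\rfloor$ of the $m$ observations fall in the ball. Separating the first $l$ of these shows that the law of $S_{m,n}$ is
$$
(1-\epsilon_{m,n})\,Q_0*Q_1+\epsilon_{m,n}Q_2,
$$
where $Q_0$ has characteristic function $\chi_n^l$ and $Q_1,Q_2$ are probability measures. Since $Q_0$ is centred, $Q_1$ has second moment $O(n)$. Also $\epsilon_{m,n}\int(1+|x|^2)\,dQ_2$ is exponentially small, by Cauchy–Schwarz and $\mathbb E|S_{m,n}|^4=O(n^2)$. The norms of $n^{k/2}g(n^{1/2}\cdot)$ grow only polynomially. By (3.1), it therefore suffices to prove both statements for the function with Fourier transform
$$
u_n(t)=\hat g(n^{-1/2}t)\,\chi_n(n^{-1/2}t)^l.
$$

Put $\delta_n(t)=\operatorname{dist}(t,n^{1/2}G^*)$. Each derivative of $\chi_n$ is bounded uniformly in $n$, and $\nabla\chi_n$ vanishes on $G^*$. So the chain rule and (3.3) give, on the support of $\hat g(n^{-1/2}\cdot)$,
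$$
\bigl|\partial_t^\beta\{\chi_n(n^{-1/2}t)^l\}\bigr|\le C_\beta(1+\delta_n(t))^{|\beta|}e^{-c''\delta_n(t)^2}.
$$
In case (a), $\delta_n(t)$ is at least a constant multiple of $|t|$ on this support. Hence each $t^\alpha u_n(t)$ is bounded in every Sobolev space $H^j$. In case (b), the function $\hat g(n^{-1/2}t)$ and its derivatives are $O(n^{-1/2}(1+\delta_n(t)))$, and only a fixed finite set of points of $G^*$ is involved. Hence $\|u_n\|_{H^j}=O(n^{-1/2})$. Both conclusions follow, since $\|f\|_0\le C\|\hat f\|_{H^j}$ for $j>2+k/2$. ∎

Fix a symmetric random vector $\eta$ whose characteristic function belongs to $C_c^\infty$ and has support meeting $G^*$ only at zero. Its density may be taken proportional to $|\hat f|^2$, where $f$ is an even bump function with small support. Combining such smoothing with an Edgeworth expansion follows Bobkov (2018).

**Lemma 3.6.** *If $(F_n)$ is local with parameter $A$, then the density $p_n$ of $n^{-1/2}(S_n+\eta)$ satisfies (3.2) with $a\varphi=-\operatorname{div}\{(Az+q)\varphi\}$.*

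**Proof.** Let $\nu$ be the law of $n^{-1/2}S_{1,n}$, let $\gamma=N(0,\Sigma_n/n)$, and put $\Delta=\nu-\gamma$. Let $g$ be the density of $n^{-1/2}\eta$. Writing convolution as a product, we have $p_n=\nu^ng$. We use the algebraic identity of Bergström (1951):
$$
\nu^n=\gamma^n+n\gamma^{n-1}\Delta+\binom n2\gamma^{n-2}\Delta^2+\sum_{j=0}^{n-3}\binom{j+2}2\gamma^j\nu^{n-3-j}\Delta^3. \tag{3.4}
$$
For $j\ge2$,
$$
\Bigl\|f(\cdot-y)-\sum_{i=0}^j\frac{(-y\cdot\nabla)^if}{i!}\Bigr\|_r\le C\min(|y|^j,|y|^{j+1})\|f\|_{r+j+1}. \tag{3.5}
$$
This is Taylor's theorem when $|y|\le1$, and follows by bounding the terms separately when $|y|>1$. The measure $\Delta$ annihilates polynomials of degree at most two. Moreover, $|x|^4$ is uniformly integrable under $(F_n)$. Taking $j=2$ and $j=4$ therefore gives
$$
\|\Delta f\|_r\le Cn^{-3/2}\|f\|_{r+3},\qquad\|\Delta f-L_nf\|_r\le o(n^{-2})\|f\|_{r+5}.
$$
Here $L_n$ is a differential operator of order at most four with constant coefficients, and $n^{3/2}L_n\to-\frac16\mathbb E(Y\cdot\nabla)^3$ coefficientwise.

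For large $n$, in each term of the sum in (3.4), either $j$ or $n-3-j$ is at least $n/3$. So $\|\gamma^j\nu^{n-3-j}g\|_9\le C$, by (3.1) and either the smoothness of $\gamma^j$ or Lemma 3.5(a). The sum thus contributes $O(n^3\cdot n^{-9/2})$ to $p_n$ in the norm $\|\cdot\|_0$.

In the other terms, replace $\Delta$ by $L_n$, and expand the convolution with $g$ using (3.5) with $j=2$. Up to an error $o(1/n)$ in $\|\cdot\|_0$, we obtain
$$
p_n=\varphi_{n,0}+nL_n\varphi_{n,1}+\binom n2L_n^2\varphi_{n,2}+\frac1{2n}\mathbb E(\eta\cdot\nabla)^2\varphi_{n,0},
$$
where $\varphi_{n,j}$ is the density of $N(0,(1-j/n)\Sigma_n)$.

After division by $\varphi$, a centred Gaussian density and its derivatives depend smoothly in $L^2(\varphi)$ on the covariance, near $\Sigma$. The last two terms are then $O(1/n)$ in that space. Hence (3.2) holds with
$$
a\varphi=\tfrac12\sum_{i,j}(A\Sigma+\Sigma A)_{ij}\partial_i\partial_j\varphi-\tfrac16\mathbb E(Y\cdot\nabla)^3\varphi.
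$$
Since $z\varphi=-\Sigma\nabla\varphi$, this is the stated expression. ∎

To remove $\eta$, we use the rejection rule of Metropolis et al. (1953) as a coupling.

**Lemma 3.7.** *Let $T_n$ be square-integrable, with densities satisfying $\int|f_n(x+y)-f_n(x)|\,dx\to0$ for each $y$. If $\xi$ is symmetric, square-integrable and independent of $T_n$, then $d_2(T_n,T_n+\xi)\to0$.*

**Proof.** Let $T_n'=T_n+\xi$ with conditional probability $\min\{1,f_n(T_n+\xi)/f_n(T_n)\}$, and let $T_n'=T_n$ otherwise. By the symmetry of $\xi$, this transition is reversible for $f_n$, so $T_n'$ has density $f_n$. By dominated convergence,
$$
\mathbb E|T_n+\xi-T_n'|^2=\mathbb E\Bigl[|\xi|^2\int\bigl(f_n(x)-f_n(x+\xi)\bigr)_+\,dx\Bigr]\to0. \qquad ∎
$$

**Proof of Proposition 3.3.** Lemmas 3.4 and 3.6 give $d_2(S_n+\eta,n^{1/2}Z+D)\to0$. It remains to replace $\eta$ by $U$.

Let $\eta'$ be an independent copy of $\eta$, and fix $\epsilon>0$. If $f$ is the density of either $\eta$ or $U+\epsilon\eta'$, then $\hat f\in C_c^\infty$ vanishes on $G^*\setminus\{0\}$. In the second case this is because $U$ is uniform modulo $G$. Lemma 3.5(b), applied to $f(\cdot+y)-f$, shows that both $S_n+\eta$ and $S_n+U+\epsilon\eta'$ satisfy the hypothesis of Lemma 3.7. Each is therefore at distance $o(1)$ from $S_n+\eta+U+\epsilon\eta'$. Hence
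$$
\limsup_n d_2(S_n+\eta,S_n+U)\le\epsilon(\mathbb E|\eta|^2)^{1/2},
$$
and we let $\epsilon\to0$. ∎

**Proof of Theorem 3.2.** The sum $S_n$ lies in $c_n+G$, where $c_n=n(x_0-\mu_n)$, and similarly for $S_n'$. By compactness and the continuity of $\Psi$, we may assume that $c_n'-c_n=n(\mu_n-\mu_n')$ converges to some $\theta$ modulo $G$. Put
$$
T_n=n^{1/2}Z+AZ+q(Z).
$$

**Upper bounds.** Choose a measurable $G$-periodic map $x\mapsto\langle x\rangle\in\mathcal C$ with $x-\langle x\rangle\in G$. At each point of the relative interior of $\mathcal C$, this map is continuous and equals the identity.

By Proposition 3.3, we can couple $Z$ with $(S_n,U)$ so that $T_n-S_n-U\to0$ in $L^2$. Then $\langle T_n-c_n\rangle=\langle U+o_p(1)\rangle$, so boundedness gives
$$
\langle T_n-c_n\rangle-U\to0\ \text{ in }L^2,\qquad d_2\bigl(S_n,\ T_n-\langle T_n-c_n\rangle\bigr)\to0. \tag{3.6}
$$

Let $D$ be feasible for $\Psi(B,\theta)$. Then $AZ+q(Z)+D\simeq A'Z+q(Z)$, so $d_2(S_n'+U,T_n+D)\to0$. Since $c_n+\theta-c_n'\to0$ modulo $G$, the argument for (3.6) gives
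$$
d_2\bigl(S_n',\ T_n+D-\langle T_n+D-c_n-\theta\rangle\bigr)\to0.
$$
But $D-\theta\in G$, so the term in angle brackets equals $\langle T_n-c_n\rangle$. The approximations to $S_n'$ and $S_n$ thus differ by exactly $D$. Taking the infimum over $D$ gives $\limsup d_2^2(S_n',S_n)\le\Psi(B,\theta)$.

For (b), approximate $S_n'+U$ by $T_n+BZ$. This differs from the approximation to $S_n$ by $BZ+\langle T_n-c_n\rangle$. Under the coupling in (3.6), that vector equals $n^{-1/2}BS_n+U$ up to $o(1)$ in $L^2$. Its second moment therefore tends to $\|B\|_\Sigma^2+\mathbb E|U|^2$.

**Lower bounds.** Couple $S_n$ and $S_n'$ optimally, and put $D_n=S_n'-S_n$. By the upper bound, $(D_n)$ is bounded in $L^2$. Pass to a subsequence that attains $\liminf\mathbb E|D_n|^2$ and along which $(n^{-1/2}S_n,D_n)$ converges in distribution to some $(Z,D)$. Then $D\in\theta+G$. For $u\in C_c^\infty$, Taylor's theorem and the uniform integrability of $(D_n)$ give
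$$
n^{1/2}\bigl\{\mathbb Eu(n^{-1/2}S_n')-\mathbb Eu(n^{-1/2}S_n)\bigr\}\to\mathbb E\{D\cdot\nabla u(Z)\}.
$$
Adding the centred variable $U$ to either sum changes the left side by $O(n^{-1/2})$. By Proposition 3.3, we may then replace the two sums by $T_n+BZ$ and $T_n$, with error $o(1)$. So the limit also equals $\mathbb E\{BZ\cdot\nabla u(Z)\}$. Thus $D\simeq BZ$, and Fatou's lemma proves (a).

For (b), repeat this argument with an optimal coupling of $S_n'+U$ and $S_n$, and with $D_n=S_n'+U-S_n$. Again $D\simeq BZ$. Modulo $G$, the vector $D_n-n^{-1/2}BS_n'$ equals $U$ plus a function of $S_n'$, so it is uniform. Hence $\mathbb E|D-BZ|^2\ge\mathbb E\rho(D-BZ)^2=\mathbb E|U|^2$, and (2.2) completes the proof. ∎

We now take $F_n'$ to be the empirical distribution. For use in Section 4, we let the population vary in
$$
\mathcal N_n(c)=\bigl\{F':|dF'/dF-1|\le cn^{-1/2}\bigr\}.
$$
Let $S_n^*$ be the centred sum of $n$ independent draws from $\hat F_n$. Distances involving $S_n^*$ refer to its conditional law given the sample, while $S_n$ keeps its unconditional law.

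**Proposition 3.8.** *Suppose that the sample is drawn from $F_n\in\mathcal N_n(c)$, and put $A_n=n^{1/2}\mathcal A(\hat\Sigma_n-\Sigma_n)$. Then $A_n\to A_\infty$ in distribution, $\|A_n\|_\Sigma^2$ is uniformly integrable, and both*
$$
d_2^2(S_n^*,S_n)-\Psi\bigl(A_n,n(\mu_n-x_0)\bigr)\qquad\text{and}\qquad d_2^2(S_n^*+U,S_n)-\|A_n\|_\Sigma^2-\mathbb E|U|^2
$$
*tend to zero in $L^1$.*

**Proof.** Since $\Sigma_n-\Sigma=O(n^{-1/2})$, we may pass to a subsequence along which $(F_n)$ is local. We have
$$
\hat\Sigma_n=\frac1n\sum_i(X_i-\mu_n)(X_i-\mu_n)^T-(\bar X_n-\mu_n)(\bar X_n-\mu_n)^T,
$$
and the last term is $O(1/n)$ in $L^2$. The Lindeberg theorem gives $A_n\to A_\infty$ in distribution. Also $\mathbb E\|A_n\|_\Sigma^2\to v(F)$, which gives uniform integrability.

The likelihood ratio of $F_n^{\otimes n}$ to $F^{\otimes n}$ has second moment at most $e^{c^2}$, so the former sequence is contiguous to the latter. The law of large numbers under $F$ therefore gives $d_4(\hat F_n,F)\to0$ in probability under $F_n$.

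Fix $\epsilon,M>0$. Arguing by contradiction along subsequences, Theorem 3.2 supplies $\delta>0$ with the following property. For large $n$, the errors in its two conclusions, with $B$ replaced by $n^{1/2}\mathcal A(\Sigma_n'-\Sigma_n)$, are at most $\epsilon$ whenever
$$
F_n'(x_0+G)=1,\qquad d_4(F_n',F)\le\delta,\qquad n^{1/2}|\Sigma_n'-\Sigma|\le M.
$$
Apply this to $F_n'=\hat F_n$, noting that $n(\bar X_n-x_0)\in G$. This proves both limits in probability.

Finally, by (2.1) and Lemma 2.6(a), both differences are bounded in modulus by a constant multiple of $1+n^{-1}\sum_i|X_i|^4+\|A_n\|_\Sigma^2$. This sequence is uniformly integrable. ∎

**Proof of Theorem 2.4.** Part (a) is Proposition 3.8 with $F_n=F$.

For (b), project onto a coordinate with infinite fourth moment, so that we may take $k=1$. By (1.1), it suffices to show that $n^{1/2}|s^2-\sigma^2|\to\infty$ in probability. We have $n^{1/2}(s^2-\sigma^2)=W_n+o_p(1)$, where
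$$
W_n=n^{-1/2}\sum_i\zeta_i,\qquad\zeta_i=(X_i-\mu)^2-\sigma^2.
$$
Since $\zeta_1$ has infinite variance, Fatou's lemma gives, for $t\ne0$,
$$
|\mathbb Ee^{itW_n}|^2\le\exp\bigl[-n\mathbb E\{1-\cos(n^{-1/2}t(\zeta_1-\zeta_2))\}\bigr]\to0.
$$
Integrating $\mathbb Ee^{itW_n}$ against the standard normal density shows that $\mathbb Ee^{-W_n^2/2}\to0$, as required.

For (c), by (b) we may assume that the fourth moment is finite. Put $\theta=\mu-x_0$. If $\theta\in G$, the limit is $\Psi(A_\infty,0)^{1/2}$. Otherwise, both $0$ and $\theta$ are limit points of $(n\theta)$ in the compact group $\mathbb R^k/G$. The corresponding subsequential limit laws differ. Indeed, $\Psi(A_\infty,\theta)\ge\rho(\theta)^2>0$, whereas $\Psi(0,0)=0$ and continuity put zero in the support of $\Psi(A_\infty,0)$. ∎

## 4 Application to efficient estimation

Beran (1982) proved that the bootstrap is asymptotically minimax for a loss that compares smoothed distribution functions. Such smoothing hides the lattice, whereas the Mallows loss detects it. Continuity corrections and smoothing for the lattice bootstrap on the line were studied by Hall (1987) and Lahiri (1993), with a view to second-order accuracy. We now identify a correction that is optimal among all estimators.

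Let $\hat G_n$ be the closed group generated by the differences $X_i-X_1$. If it spans $\mathbb R^k$, let $\hat U_n$ be uniform on its Voronoi cell, independently of the resample given the data. Otherwise put $\hat U_n=0$. The *dithered bootstrap* $\tilde H_n$ is the conditional law of
$$
n^{-1/2}(S_n^*+\hat U_n).
$$
The name and the use of Voronoi-uniform noise come from lattice quantisation (Zamir and Feder, 1996). For any estimator $\hat H_n$ whose values are distributions with finite second moment, put
$$
R_{n,c}(\hat H_n)=\sup_{F'\in\mathcal N_n(c)}n\,\mathbb E_{F'}\,d_2^2\bigl(\hat H_n,H_n(F')\bigr).
$$

**Theorem 4.1.** *Suppose that $\mathbb E|X_1|^4<\infty$.*

*(a) Every sequence of estimators satisfies*
$$
\lim_{c\to\infty}\liminf_{n\to\infty}R_{n,c}(\hat H_n)\ge v(F)+\mathbb E|U|^2.
$$

*(b) For each $c>0$, we have $R_{n,c}(\tilde H_n)\to v(F)+\mathbb E|U|^2$.*

*(c) For each $c>0$, we have $R_{n,c}(H_n(\hat F_n))\to\max_\theta\mathbb E\Psi(A_\infty,\theta)$. This limit equals the bound in (a) if and only if $F$ is non-lattice.*

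The proof follows two lemmas. The first shows that estimating $G$ costs nothing.

**Lemma 4.2.** *If the sample is drawn from $F_n\in\mathcal N_n(c)$, then $\mathbb E\,d_2^2(\hat U_n,U)\to0$.*

**Proof.** First suppose that $F_n=F$. Almost surely, the groups $\hat G_n$ increase to a dense subgroup of $G$, and $G/\hat G_n$ is eventually compact. By Dini's theorem, $\epsilon_n=\sup_{x\in G}\operatorname{dist}(x,\hat G_n)\to0$.

For large $n$, the vector $\hat U_n$ is uniform modulo $\hat G_n$, and hence modulo $G$. It also satisfies $|\hat U_n|\le\rho(\hat U_n)+\epsilon_n$. So these vectors are uniformly bounded, and every weak limit is carried by $\mathcal C$ and uniform modulo $G$. Such a limit has the law of $U$. Thus $d_2(\hat U_n,U)\to0$ almost surely. By contiguity, the convergence holds in probability under $F_n$.

For uniform integrability, extend the sample to an infinite sequence, and let $N$ be the first time that the differences span $\mathbb R^k$. Since $F_n\ge F/2$ for large $n$, the means $\mathbb EN$ are bounded. Rounding in a basis of differences gives $|\hat U_n|\le k\max_{i\le N}|X_i|$. By Wald's identity, the fourth moment of this bound is at most $k^4\,\mathbb EN\,\mathbb E|X_1|^4=O(1)$. ∎

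For the lower bound we use the usual parametric submodels (van der Vaart, 1998, Chapters 8 and 25). Take an orthonormal basis $g_1,g_2,\dots$ of the mean-zero functions in $L^2(F)$, consisting of bounded functions. The basis is finite if $F$ has finite support. Put $g=(g_1,\dots,g_p)^T$ and $L=\mathbb E\{Yg(X_1)^T\}$. Parseval's identity gives $LL^T\to\Sigma$ as the basis is exhausted, so we may choose $p$ such that $L$ has rank $k$.

For $t\in K=[-b,b]^p$ and large $n$, define
$$
dF_{n,t}=(1+n^{-1/2}t\cdot g)\,dF,\qquad A(t)=\mathcal A\bigl(\mathbb E\{YY^T\,t\cdot g(X_1)\}\bigr).
$$
The mean of $F_{n,t}$ is $\mu+n^{-1/2}Lt$, and its covariance satisfies $n^{1/2}\mathcal A(\Sigma_{n,t}-\Sigma)\to A(t)$ uniformly on $K$. The centred sum $S_n(t)$ of $n$ observations satisfies
$$
S_n(t)\in n(x_0-\mu)-n^{1/2}Lt+G. \tag{4.1}
$$
This coset moves so quickly with $t$ that no estimator can follow it. The next lemma shows that the resulting loss adds to the loss from estimating the covariance.

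**Lemma 4.3.** *For positive continuous $\ell$ on $K$, put*
$$
J_n(\ell)=\inf_Q\int_Kd_2^2\bigl(Q,S_n(t)\bigr)\ell(t)\,dt,\qquad
J(\ell)=\inf_{A}\int_K\bigl(\|A(t)-A\|_\Sigma^2+\mathbb E|U|^2\bigr)\ell(t)\,dt.
$$
*If $\ell_n\to\ell$ uniformly, then $\liminf J_n(\ell_n)\ge J(\ell)$.*

**Proof.** Since $\ell_n\ge(1-o(1))\ell$, we may take $\ell_n=\ell$. Let $n^{1/2}W_n$ have a law attaining $J_n(\ell)$ to within $o(1)$. By (2.1), $\sup_td_2(S_n(t),n^{1/2}Z)=O(1)$. Thus $J_n(\ell)$ is bounded, and the triangle inequality gives
$$
d_2(W_n,Z)=O(n^{-1/2}),\qquad\sup_td_2\bigl(n^{1/2}W_n,S_n(t)\bigr)=O(1).
$$
In particular, $\Gamma_n=\mathbb EW_nW_n^T=\Sigma+O(n^{-1/2})$. Pass to a subsequence that attains the lower limit and along which $n^{1/2}\mathcal A(\Gamma_n-\Sigma)\to A_0$.

For each $t$, put $B=A(t)-A_0$, and let $D=S_n(t)-n^{1/2}W_n$ under an optimal coupling. Expanding $\mathbb E\{S_n(t)^TBS_n(t)\}$ gives, uniformly in $t$,
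$$
2\mathbb E(D\cdot BW_n)=n^{1/2}\operatorname{tr}\{B(\Sigma_{n,t}-\Gamma_n)\}+O(n^{-1/2})=2\|B\|_\Sigma^2+o(1).
$$
Hence
$$
\mathbb E|D|^2=\|B\|_\Sigma^2+\mathbb E|D-BW_n|^2+o(1). \tag{4.2}
$$
By (4.1),
$$
|D-BW_n|\ge\rho\bigl(n^{1/2}Lt+A(t)W_n+y_n(W_n)\bigr), \tag{4.3}
$$
where $y_n(w)=n^{1/2}w-A_0w-n(x_0-\mu)$ does not depend on $t$.

For $\tau\in G^*\setminus\{0\}$, consider
$$
\int_Ke^{i\tau\cdot(n^{1/2}Lt+A(t)w+y)}\ell(t)\,dt.
$$
As $A(t)$ is linear in $t$, this has the same modulus as the Fourier transform of $\ell\mathbf 1_K$ at a point $n^{1/2}L^T\tau+O(|w|)$. Since $L^T\tau\ne0$, the Riemann–Lebesgue lemma shows that it tends to zero, uniformly in $y$ and in bounded $w$.

The function $\rho^2$ has average $\mathbb E|U|^2$, and is a uniform limit of trigonometric polynomials with frequencies in $G^*$. Since $(W_n)$ is tight, the expected square of the right side of (4.3), integrated against $\ell$, tends to $\mathbb E|U|^2\int_K\ell$. Integrating (4.2) completes the proof. ∎

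**Proof of Theorem 4.1.** (a) Let $\ell_n(t)=\prod_i\{1+n^{-1/2}t\cdot g(X_i)\}$. Expanding the logarithm shows that, under $F$, these functions converge in distribution in $C(K)$ to
$$
\ell_\infty(t)=\exp(t\cdot\xi-|t|^2/2),\qquad\xi\sim N(0,I_p).
$$
For large $c$, every $F_{n,t}$ belongs to $\mathcal N_n(c)$. Bounding the supremum below by an average gives $R_{n,c}(\hat H_n)\ge|K|^{-1}\mathbb E_FJ_n(\ell_n)$. Skorokhod's representation, Lemma 4.3 and Fatou's lemma now yield
$$
\liminf_nR_{n,c}(\hat H_n)\ge|K|^{-1}\mathbb EJ(\ell_\infty).
$$

The right side is $\mathbb E|U|^2$ plus the Bayes risk for estimating $A(t)$ from one $N(t,I_p)$ observation, under the uniform prior on $K$. The coordinates of $t$ are independent under the posterior, so this Bayes risk is
$$
\beta_b\sum_{j=1}^p\bigl\|\mathbb E\{\mathcal A(YY^T-\Sigma)g_j(X_1)\}\bigr\|_\Sigma^2.
$$
Here $\beta_b$ is the Bayes risk for a normal mean with unit variance and a uniform prior on $[-b,b]$, and $\beta_b\to1$ as $b\to\infty$. By Parseval's identity, the sum tends to $v(F)$ as the basis is exhausted.

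(b) Apply Proposition 3.8 and Lemma 4.2 to an arbitrary sequence $F_n\in\mathcal N_n(c)$, using $d_2(S_n^*+\hat U_n,S_n^*+U)\le d_2(\hat U_n,U)$.

(c) By Proposition 3.8 and Lemma 2.6(a), the risk along any such sequence is
$$
\mathbb E\Psi\bigl(A_\infty,n(\mu_n-x_0)\bigr)+o(1).
$$
Since $L$ has rank $k$, any prescribed value of $n(\mu_n-x_0)$ modulo $G$ is attained by some $F_{n,t}$ with $t=O(n^{-1/2})$. This distribution lies in $\mathcal N_n(c)$ for large $n$, which proves the limit. In the non-lattice case the limit is $v(F)$. In the lattice case it is at least $\mathbb E\Psi(A_\infty,U)$, with $U$ independent of $A_\infty$, and this exceeds $v(F)+\mathbb E|U|^2$ by Lemma 2.6(b). ∎

Finally, we compare the bootstrap with the normal approximation when $k=1$ and $G=h\mathbb Z$. Put $\kappa=\mathbb EY^3$. Under a finite fourth moment, Rio (2011) proves that
$$
n\,d_2^2\bigl(N(0,\sigma^2),H_n(F)\bigr)\to\frac{h^2}{12}+\frac{\kappa^2}{18\sigma^4}.
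$$
The quantile coupling also gives the identity
$$
d_2^2\bigl(N(0,s^2),H_n(F)\bigr)=(s-\sigma)^2+\frac s\sigma\,d_2^2\bigl(N(0,\sigma^2),H_n(F)\bigr).
$$
Together with our results, these give the following risks at $F$.

| Estimator | $n\,\mathbb Ed_2^2-v(F)$, up to $o(1)$ |
|---|---|
| Dithered bootstrap | $\dfrac{h^2}{12}$ |
| $N(0,s^2)$ | $\dfrac{h^2}{12}+\dfrac{\kappa^2}{18\sigma^4}$ |
| Bootstrap | $\dfrac{h^2}6-\dfrac{h^2}{\pi^2}\displaystyle\sum_{j\ge1}\frac{\cos(2\pi j\theta_n/h)}{j^2\{1+4\pi^2j^2v(F)/h^2\}^{1/2}}$ |

If $(\mu-x_0)/h$ is irrational, the last entry has average $h^2/6$ over sample sizes, twice the unavoidable amount. On average, the bootstrap is then worse than the normal approximation exactly when $\kappa^2<3h^2\sigma^4/2$. Every binomial and every Poisson population satisfies this inequality.
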